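# The Exact Worst-Case Size of the Lagrangian Dual of Convex Rank-One Quadratic Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian dual function of a convex continuous quadratic knapsack problem is piecewise quadratic. We prove that, for $n$ variables and a Hessian of rank one, the largest possible number of pieces is exactly $(3n^2+n+2)/2$. In the extremal instances, each of the $\binom n2$ events of Monabbati's plane sweep is a point of nondifferentiability, so any method that traces the dual function needs quadratic time in the worst case. If a nonnegative diagonal matrix may be added to the Hessian, the maximum is exactly $2n^2+1$. For the all-one Hessian, we also find the maximum for every fixed constraint vector without zero entries, and we show that quadratically many pieces require upper bounds that differ by a factor $\Omega(n)$. Finally, the rank-one formula equals a natural face-counting bound. For every fixed rank $r\ge2$ and large $n$, we prove that this bound has the right order but is too large by a constant factor.

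## 1. Introduction

A convex continuous quadratic knapsack problem has the form

$$
\text{minimize } \tfrac12x^\top Qx-c^\top x\quad\text{subject to } a^\top x=b,\quad 0\le x\le u, \tag{1}
$$

where $Q$ is positive semidefinite, $a,c,u\in\mathbb R^n$ and $u>0$. Many algorithms for (1) work with the dual function

$$
\phi(\lambda)=\lambda b+\min\{\tfrac12x^\top Qx-(c+\lambda a)^\top x: 0\le x\le u\}. \tag{2}
$$

A *piece* of $\phi$ is a maximal interval of positive length on which $\phi$ is a polynomial. The finite endpoints of the pieces are *breakpoints*, and a breakpoint at which $\phi$ is not differentiable is a *corner*. None of these depends on $b$.

For diagonal $Q$ there are at most $2n+1$ pieces. The algorithms of Helgason et al. [8] and Brucker [4] rest on this fact. For general parametric linear and quadratic programs, Murty [12] and Gärtner et al. [7] give exponential lower bounds. Mairal and Yu [9] determine the exact worst case for the Lasso.

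Sharkey et al. [15] solve a class of problems that includes the rank-one case of (1), for which their method takes $O(n^2\log n)$ time. Monabbati [11] reduces this case to $Q=\mathbf 1\mathbf 1^\top$ and sweeps the intersection points of the lines $c_i+\lambda a_i$, also in $O(n^2\log n)$ time. That paper describes three types of pieces and gives an example with four pieces on an interval, but does not determine how many there can be.

The closest lower bounds come from zonotopes. Eppstein's "Ukrainian Easter egg", based on Bern et al. [3], is a three-dimensional zonotope with a planar section of quadratic size. Rörig et al. [14] extend it to every dimension. By using the quadratic term as a penalty, one can deduce from their work that rank $r$ allows $\Omega(n^{r+1})$ pieces. We therefore claim no novelty for the exponent. Our subject is the exact count and the conditions under which it can be approached.

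Let $P_r(n)$ be the largest number of pieces when $Q$ has rank at most $r$. Counting the faces of a hyperplane arrangement gives

$$
P_r(n)\le F_r(n):=\sum_{j=0}^{r+1}2^j\binom nj-\binom n{r+1}. \tag{3}
$$

In this paper, we show that (3) is an equality for $r=1$ and every $n$, and that it is not even asymptotically an equality for any fixed $r\ge2$.

Our lower bounds apply to methods that list the pieces of $\phi$ or follow them in order. They do not bound the time needed for one right-hand side by other means. Indeed, the substitution $y=\mathbf 1^\top x$ gives a separable problem with two equations, a class for which Megiddo and Tamir [10] give linear-time algorithms.

In Section 2 we represent the solutions of (2) by a curve and derive upper bounds. In Section 3 we construct the extremal instances. In Section 4 we study how large their data must be. In Section 5 we use that analysis to separate rank one from all higher ranks.

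## 2. Solution structure of the Lagrangian subproblem

Write $Q=B^\top B$, where $B$ has columns $q_1,\dots,q_n\in\mathbb R^r$. For $(\lambda,y)\in\mathbb R^{r+1}$ put

$$g_i(\lambda,y)=c_i+\lambda a_i-q_i^\top y,\qquad H_i=\{g_i=0\}.$$

A point $x$ of the box is optimal in (2) if and only if, for $y=Bx$,

$$
x_i=u_i\ \text{ whenever } g_i(\lambda,y)>0,\qquad x_i=0\ \text{ whenever } g_i(\lambda,y)<0. \tag{4}
$$

By strict convexity of $\|y\|^2$, all optimal $x$ give the same vector $y(\lambda)=Bx$. The function $y(\lambda)$ is bounded and has a closed graph, so it is continuous. Denote its graph by $\Gamma$.

A *face* is a nonempty set obtained by prescribing the signs of all the $g_i$. It is *visited* if it meets $\Gamma$, and *missed* otherwise.

**Lemma 2.1.** The intersection of $\Gamma$ with any face is convex, and on the corresponding interval $\phi$ is a polynomial of degree at most two. Hence the number of pieces is at most the number of visited faces of positive dimension.

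*Proof.* On a face $F$, condition (4) confines $x$ to a fixed face $X$ of the box. Thus $\Gamma\cap F=F\cap(\mathbb R\times BX)$ is convex, and $y(\lambda)$ is affine there. By (4),

$$
\phi(\lambda)=\lambda b-\tfrac12\|y(\lambda)\|^2-\sum_i u_i\max\{g_i(\lambda,y(\lambda)),0\}, \tag{5}
$$

and the assertion follows. ∎

**Lemma 2.2.** Suppose that the data of a sequence of instances converge to those of a given instance, and that each dual function $\phi_k$ in the sequence has at most $P$ pieces. Then $\phi$ has at most $P$ pieces. If every $\phi_k$ is differentiable, the numbers of pieces and corners of $\phi$ add up to at most $P$.

*Proof.* We have $\phi_k\to\phi$ pointwise. Pass to a subsequence in which the number of breakpoints is constant and each breakpoint converges in $[-\infty,\infty]$. Between consecutive distinct limits, the quadratics converge pointwise, and hence coefficientwise. So every breakpoint of $\phi$ is such a limit.

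If the $\phi_k$ are differentiable and only one breakpoint converges to a given point, then the two limiting quadratics have the same derivative there. Each corner therefore absorbs at least two breakpoints. ∎

For upper bounds we may thus perturb the data. In particular, we may assume that the hyperplanes $H_i$ form a simple arrangement in $\mathbb R^d$, where $d=r+1$. Such an arrangement has

$$
\binom n{d-k}\sum_{i=0}^k\binom{n-d+k}{i} \tag{6}
$$

faces of dimension $k$ [6]. Summing over $k\ge1$ proves (3).

Now let $r=1$ and suppose that all $q_i\ne0$. Replace $x_i$ by $q_ix_i$ if $q_i>0$, and by $|q_i|(u_i-x_i)$ if $q_i<0$. This gives a *normalized* instance with $Q=\mathbf 1\mathbf 1^\top$, constraint coefficients $a_i/q_i$ and bounds $|q_i|u_i$. The curve and the arrangement are translated together, and $\phi$ changes by an affine function.

In a normalized instance, $H_i$ is the line $y=\ell_i(\lambda):=c_i+\lambda a_i$. We call $u_i$ its *weight*. The faces are cells, edges and vertices. Condition (4) becomes

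$$
(\lambda,y)\in\Gamma\iff A\le y\le A+A^\circ, \tag{7}
$$

where $A$ is the total weight of the lines strictly above the point and $A^\circ$ is that of the lines through it. In particular, $\Gamma$ is horizontal inside a cell.

We call a normalized instance *generic* if all $a_i\ne0$, the lines are distinct, no three are concurrent, and no vertex has a height equal to a subset sum of the weights. For fixed $a$ without zero entries, almost all $(c,u)$ are generic.

**Lemma 2.3.** In a generic normalized instance, let $C$ and $E$ be the numbers of visited cells and edges. Let $V_+$ be the number of visited vertices whose two lines have slopes of the same sign. Then

$$C+E\le 2n+1+3V_+.$$

*Proof.* Let $V_-$ count the other visited vertices. By Lemma 2.1, each face is visited during a single interval. For an edge this interval has positive length, by (7), since the heights on an edge form an open interval.

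Consecutive visited faces are incident. A cell and a vertex cannot be consecutive, because the height of $\Gamma$ in a cell is a subset sum. The first and last faces are cells, because $y(\lambda)$ is bounded. Thus every second face is an edge, and

$$E=C+V_++V_--1.$$

Consider $\Psi=\sum_i\operatorname{sgn}(a_ig_i)$ along $\Gamma$. It goes from $-n$ to $n$ and changes by $\pm1$ at each transition between faces.

Inside a cell every $a_ig_i$ increases, so each of the $2C-2$ transitions involving a cell contributes $+1$. Along $\ell_i$, the function $a_jg_j$ has slope $a_j(a_j-a_i)$, which is positive when $a_ia_j<0$. So both transitions at a vertex counted by $V_-$ also contribute $+1$. Therefore

$$2n\ge 2C-2+2V_--2V_+ .$$

It follows that $C+E=2C+V_++V_--1\le 2n+1+3V_+-V_-$. ∎

## 3. The construction

We add lines in order of nondecreasing slope. The curve climbs each new line past all lines of smaller slope, and then crosses those lines again along a staircase. Making a path retrace earlier work is a familiar device [9, 12, 14]. Here it has to be done without missing any face.

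Consider a normalized instance with positive slopes and total weight $U$. We say that it is *settled at $t$* if $\ell_i(t)\ge U$ for all $i$ and no two lines meet at any $\lambda>t$. Then $x=u$ is optimal for $\lambda\ge t$, and $\phi$ is affine there. The empty instance is settled at $0$.

**Lemma 3.1.** Let an instance be settled at $t$, and let $\alpha>0$ be at least as large as all its slopes. Suppose that $m$ of its lines have slope less than $\alpha$, and let $U'$ be their total weight. Choose $t'>t$ and put

$$\ell(\lambda)=U+\alpha(\lambda-t').$$

Let $h$ be the greatest height at which $\ell$ meets an old line, with $h=U$ if $m=0$. Add $\ell$ with any weight $w>h-U+U'$. Then the following assertions hold.

(i) For $\lambda\le t'$, the line $\ell$ is on or below the old curve, and $\Gamma$ and $\phi$ are unchanged.

(ii) The number of pieces increases by $3m+2$, and each of the $m$ new intersection points gives a corner.

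(iii) The new instance is settled at its last breakpoint.

*Proof.* The old curve is horizontal or runs along old lines, so its slope never exceeds $\alpha$. It meets $\ell$ at $t'$. Hence it is on or above $\ell$ for $\lambda\le t'$, and setting the new variable to zero satisfies (4). This proves (i).

For $\lambda\ge t'$ the old lines have a fixed order. Label them $\ell_1,\ell_2,\dots$ from bottom to top. Their slopes are nondecreasing in this order. At $t'$ the line $\ell$ is strictly below all of them. It then crosses $\ell_1,\dots,\ell_m$ in turn, and no others.

Put $A_j=U-u_1-\dots-u_j$, so that $A_m+w>h$. Starting from $(t',U)$, define a curve as follows.

1. Follow $\ell$ up to height $A_m+w$.
2. For $j=m,\dots,1$, move horizontally at height $A_j+w$ until $\ell_j$ is reached, and follow $\ell_j$ up to height $A_{j-1}+w$.
3. Continue horizontally at height $U+w$.

We verify (7). In step 1, after $j$ crossings, the weight above the curve is $A_j$, and

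$$A_j\le U\le y\le A_m+w\le A_j+w.$$

In round $j$ of step 2, the weight above the curve is $A_j+w$. This equals $y$ on the horizontal part, while on $\ell_j$ we have $A_j+w\le y\le A_j+w+u_j$. In step 3, all lines are above the curve. So this curve is the rest of $\Gamma$.

By (5), $\phi''=0$ on a horizontal part, and $\phi''=-s^2$ along an edge of slope $s$. At the crossing of $\ell$ and $\ell_j$, the term $-u_j\max\{\ell_j-\ell,0\}$ produces a corner. The three steps therefore contribute $m+1$, $2m$ and $1$ new pieces, which proves (ii).

When step 3 begins, all crossings have occurred and all lines have height at least $U+w$. This proves (iii). ∎

**Theorem 3.2.** Let $Q=\mathbf 1\mathbf 1^\top$, and fix $a\in\mathbb R^n$ without zero entries. Let $p(a)$ be the number of pairs $i<j$ with $a_ia_j>0$ and $a_i\ne a_j$. Then the maximum number of pieces of $\phi$, over all $c$ and all $u>0$, is exactly

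$$2n+1+3p(a).$$

Consequently, for every $n\ge 1$,

$$P_1(n)=F_1(n)=\frac{3n^2+n+2}{2}.$$

*Proof.* The upper bound follows from Lemmas 2.1–2.3, since $V_+\le p(a)$.

If $a>0$, start with the empty instance and apply Lemma 3.1 to the slopes in nondecreasing order. The values of $m$ add up to $p(a)$, so the bound is attained. Take $t'=1$ in the first application. By Lemma 3.1(i), all lines are then nonpositive for $\lambda\le1$.

For general $a$, perform this construction for the positive entries, and its mirror image under $\lambda\mapsto-\lambda$ for the negative entries. Since $y\ge0$, the variables of the first family can be set to zero for $\lambda\le1$, and those of the second for $\lambda\ge-1$. The combined dual function thus has the pieces of both constructions, with the middle piece shared. This gives $2n+1+3p(a)$ pieces.

Distinct positive slopes give $p(a)=\binom n2$, and the count becomes $F_1(n)$. ∎

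**Example 3.1.** Put $U_0=0$ and $U_k=(k!)^2$ for $k\ge1$, and let

$$a_k=k,\qquad c_k=-kU_{k-1},\qquad u_k=U_k-U_{k-1}.$$

For $k\ge2$, the first $k-1$ lines are settled at $U_{k-1}$, and $\ell_k$ arises from Lemma 3.1 with $t'=(1+1/k)U_{k-1}$. Its weight is admissible, because it meets $\ell_j$, $j<k$, at height

$$\frac{jk\,(U_{k-1}-U_{j-1})}{k-j}\le k(k-1)U_{k-1}<u_k.$$

These instances are therefore extremal. For $n=3$ we get $a=(1,2,3)$, $c=(0,-2,-12)$ and $u=(1,3,32)$. The $16$ pieces are separated by the following breakpoints, with corners in bold:

$$0,\ 1,\ \tfrac32,\ \mathbf 2,\ \tfrac52,\ 3,\ 4,\ \tfrac{16}3,\ \mathbf 6,\ \mathbf{10},\ \tfrac{44}3,\ 17,\ \tfrac{37}2,\ 35,\ 36.$$

**Remark 3.3.** In Example 3.1, take $b=a^\top u-\frac12$. The maximizer of $\phi$ then lies in its last quadratic piece. All $\binom n2$ intersection points swept in [11] are corners to the left of the maximizer. Hence the bound $O(n^2\log n)$ can be improved by at most its logarithmic factor, as long as $\phi$ is traced.

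For generic data that factor can be removed. Build the arrangement in $O(n^2)$ time [6], and propagate from face to face the sums of $u_i$, $u_ia_i$ and $u_ic_i$ over the lines above. Then follow $\Gamma$ through incident faces using (7) and (5). Each face is entered at most once, so this takes $O(n^2)$ arithmetic operations.

**Corollary 3.4.** Over all instances with $Q=D+qq^\top$, where $D$ is diagonal and nonnegative, the maximum number of pieces is exactly $2n^2+1$.

*Proof.* For the upper bound we may assume that all $D_{ii}>0$ and all $q_i\neq0$. With $y=q^\top x$, optimality means that $x_i$ is the projection of $g_i(\lambda,y)/D_{ii}$ onto $[0,u_i]$.

The $n$ pairs of parallel lines $g_i=0$ and $g_i=D_{ii}u_i$ form at most $1+2n+4\binom n2=2n^2+1$ cells. On each closed cell, $x$ is an affine function of $(\lambda,y)$. The solutions of $q^\top x=y$ in that cell form a convex set, on which $\phi'=b-a^\top x$ is affine in $\lambda$. So each cell accounts for at most one piece.

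For the lower bound, add $\varepsilon I$ to the Hessian of Example 3.1. The resulting dual functions are differentiable. Let $\varepsilon\to0$. By Lemma 2.2, some of them have at least $F_1(n)+\binom n2=2n^2+1$ pieces. ∎

## 4. The size of the data

All instances in this section are normalized. The numbers in Example 3.1 are large, so we first show that small integers already give most of the pieces.

**Example 4.1.** Take $N\ge1$ lines $\ell_i=\lambda-i$ of weight one. They arise from Lemma 3.1 with $\alpha=1$ and $t'=t+1$. Add $n-N$ lines of slope $2$, again with $t'=t+1$.

At each addition, the highest line of slope one starts $N$ units above the new line. Thus $h=U+2N$, and the weight $3N+1$ is admissible. For $N=\lfloor n/2\rfloor$ we obtain more than $\frac34n^2$ pieces, with $a_i\in\{1,2\}$, integer bounds $u_i=O(n)$, and integer costs $|c_i|=O(n^2)$.

**Proposition 4.1.** For fixed $K\ge2$ and $n=KN$, there are instances with integer data of magnitude $n^{O(K^2)}$ and more than $\frac32(1-\frac1K)n^2$ pieces.

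*Proof.* Use $N$ lines of each slope $\alpha_k=(N+1)^K+(N+1)^k$, $k=1,\dots,K$. In Lemma 3.1, let $t$ be the last breakpoint (initially $0$), and choose the least admissible integers $t'$ and $w$. The number of pieces is as claimed, since $p(a)=\binom K2N^2$. The first class has data of size $O(N\alpha_K)$.

At the start of a class $k\ge2$, let $Z$ bound $\alpha_K$, $t$, the total weight, and all existing $|c_i|$. At each addition, the lowest line has height $U$ at $t$. So at $t'$, the lines of earlier classes are at most $3Z+(\alpha_{k-1}-\alpha_1)t'$ above the new line. Since $\alpha_k-\alpha_{k-1}\ge N(\alpha_{k-1}-\alpha_1)$, the new line passes all of them within time $\Delta=3Z+t'/N$.

Hence $w\le Z+\alpha_k\Delta+1$. The next value of $t$ is at most

$$t+w/\alpha_1\le(1+2/N)\,t+10Z.$$

Thus $t=O(NZ)$ throughout the class. The total weight and the costs are $O(\alpha_KNZ)$, so each class multiplies $Z$ by $n^{O(K)}$. ∎

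We next show that the ratio of the bounds in Example 4.1 has the smallest possible order. We adapt Dey's argument for planar $k$-sets [5] to weighted lines, using two known facts.

**(F1)** A straight-line drawing of a simple graph with $n$ vertices and $e\ge4n$ edges has $\Omega(e^3/n^2)$ crossing pairs [1].

**(F2)** For $N$ points in general position and any $k$, consider the segments that join two of the points and have exactly $k$ points above their line. These segments form at most $N^2$ crossing pairs.

For (F2), the identity of Andrzejak et al. [2] bounds the crossing pairs of halving edges of $2s$ points by $\binom s2$. Adding at most $N$ points far above or far below turns the given segments into halving edges.

**Lemma 4.2.** Consider finitely many nonvertical lines with positive weights of total $W$. Let $n$ distinct lines among them be marked, each of weight at least $\delta$. Let $X$ be a set of points, each lying on exactly two of the lines, both marked. Suppose that there is a constant $\theta$ such that, at every point of $X$,

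$$A\le\theta\le A+u_i+u_j,$$

where $u_i,u_j$ are the weights of its two lines and $A$ is the weight strictly above it. Then $|X|=O((nW/\delta)^{2/3})$.

*Proof.* Scale the weights so that $\delta=1$. At each point of $X$, one of the two values $\theta'=\theta\pm\frac12$ satisfies

$$A+\tfrac12\le\theta'\le A+u_i+u_j-\tfrac12.$$

Fix a value $\theta'$ that works on a subset $X'$ with $|X'|\ge|X|/2$.

Represent a line $c+\lambda a$ by the point $(a,c)$. Each point of $X'$ becomes a segment between two marked points, and the lines above it become the points above the line of that segment. This gives a drawing $G$ with $n$ vertices and $|X'|$ edges.

For large $M$, replace each line of weight $u_i$ by a bundle of $m_i=\lceil Mu_i\rceil$ very close lines, all in general position. There are at most $2MW$ new lines. Put $k=\lfloor M\theta'\rfloor$.

Consider a point of $X'$ at which bundle $i$ passes from above to below bundle $j$. Let $k'$ be $k$ minus the number of lines in the bundles above that point. Across a small interval around the point, the number of lines of bundle $i$ among the top $k$ lines falls by

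$$\min\{k',m_i\}-\max\{0,k'-m_j\}=\min\{k',m_i,m_j,m_i+m_j-k'\}\ge M/3.$$

Each unit of decrease occurs at a crossing of the two bundles with exactly $k-1$ lines above it.

Thus each edge of $G$ is closely followed by at least $M/3$ segments of the kind counted in (F2). Each crossing pair of $G$ produces at least $M^2/9$ crossing pairs of these segments, so $G$ has at most $36W^2$ crossing pairs. By (F1), $|X'|=O(n+(nW)^{2/3})$. Since $W\ge n$, the lemma follows. ∎

**Theorem 4.3.** Let $Q=\mathbf 1\mathbf 1^\top$, $U=\sum_iu_i$ and $u_{\min}=\min_iu_i$. Then $\phi$ has

$$O\big((nU/u_{\min})^{2/3}\big)$$

pieces. In particular, $\Omega(n^2)$ pieces require $\max_iu_i/u_{\min}=\Omega(n)$, and by Example 4.1 a ratio of this order suffices.

*Proof.* We may assume that the instance is generic. Let $X$ be the set of visited vertices. Their heights lie in $[0,U]$. Between any two consecutive distinct heights, add a horizontal line whose weight is their difference.

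The added weight is at most $U$. At all points of $X$, the height plus the added weight above the point has the same value $\theta$. By (7), Lemma 4.2 applies with $W\le2U$ and $\delta=u_{\min}$. Lemmas 2.1 and 2.3 complete the proof. ∎

We do not claim that this bound is tight for smaller ratios. For equal weights it is Dey's bound, and a power saving for halving lines has been announced in [13].

The next lemma shows that, in a nearly extremal instance, the weights remain spread out even after a small fraction of the heaviest lines is ignored.

**Lemma 4.4.** There are constants $\varepsilon>0$ and $n_1$ with the following property. Suppose that a generic instance with $n\ge n_1$ has $C+E\ge(\frac32-\varepsilon)n^2$. Let $\tau$ be its $\lceil\varepsilon n\rceil$-th largest weight. Then fewer than $n/5$ weights are at least $\tau/4$.

*Proof.* Take $\varepsilon\le1/500$ and $n$ large. By Lemma 2.3, all but at most $\varepsilon n^2/2$ pairs of lines have slopes of the same sign and meet in a visited vertex. In particular, at most $\varepsilon n$ slopes have the less frequent sign. After reflecting $\lambda$ if necessary, that sign is negative.

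Put $L=\{i:a_i>0,\ u_i\le\tau\}$. At most $2\varepsilon n$ indices lie outside $L$. Mark the lines of $L$ with weight at least $\tau/4$, and let $X$ be the set of visited vertices of two marked lines. If the conclusion fails, at least $n/6$ lines are marked, and so $|X|\ge n^2/100$.

Follow the quantity $\sigma=\sum_{i\in L}x_i\in[0,n\tau]$ along $\Gamma$. It is constant in cells and nondecreasing on edges. At a vertex of $\ell_i$ and $\ell_j$, only $x_i$ and $x_j$ can jump, and their sum is preserved. Hence $\sigma$ jumps only when exactly one of $i,j$ is in $L$, and then by at most $\tau$. Its total decrease is at most $2\varepsilon n^2\tau$, so its total variation is at most $n\tau+4\varepsilon n^2\tau$.

Order $X$ from left to right, and keep only the lines of $L$. Between any two consecutive points with different values of $\sigma$, add a nearly vertical line whose weight is the absolute difference. If $\sigma$ increases, let this line pass above all earlier points and below all later ones. Otherwise do the reverse.

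Now $\sigma$ plus the added weight above the point is a constant $\theta$ on $X$. By (4), Lemma 4.2 applies with $\delta=\tau/4$ and $W\le2n\tau+4\varepsilon n^2\tau$. It gives

$$|X|=O(n^{4/3}+\varepsilon^{2/3}n^2).$$

For small $\varepsilon$ and large $n$, this contradicts $|X|\ge n^2/100$. ∎

## 5. Higher rank

We first show that an extra unit of rank multiplies the number of breakpoints. This is a quadratic version of the zigzag in [14].

**Lemma 5.1.** For every $N\ge1$,

$$P_{r+1}(n+N)-1\ge(2N+1)(P_r(n)-1).$$

*Proof.* Take an extremal instance with objective $f$. The pairs $(\mu,t)$ with $t=a^\top x$ and $x$ optimal at multiplier $\mu$ form a monotone polygonal curve, namely the graph of $b-\partial\phi$. The abscissae of its bends are the breakpoints. Choose $R$ larger than the absolute values of all breakpoints and of $a^\top x$ on the box.

Add variables $\xi_1,\dots,\xi_N\in[0,8R]$, each with constraint coefficient $2$. Use the objective

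$$f(x)+\tfrac12s^2+\sum_j\kappa_j\xi_j,\qquad s=a^\top x+\sum_j\xi_j,\quad \kappa_j=(8j-4)R.$$

Its Hessian has rank at most $r+1$. At multiplier $\lambda$, put $\mu=\lambda-s$. Condition (4) says that $x$ is optimal for the old instance at $\mu$, and that $\xi_j$ is governed by the sign of $2\mu+s-\kappa_j$.

Let $(\mu,t)$ lie on the old curve, with $|\mu|<R$. Then each of the following choices satisfies (4).

- For $0\le j\le N$, set the first $j$ new variables to $8R$ and the others to zero. This gives the point $(\mu+t+8jR,\ t+16jR)$ of the new curve.
- For $1\le j\le N$, set the first $j-1$ new variables to $8R$, set $\xi_j=4R-2\mu-t$, and set the others to zero. This gives the point $(\kappa_j-\mu,\ 2\kappa_j-4\mu-t)$.

We obtain $2N+1$ invertible affine images of an arc containing all the old bends, and they have disjoint ranges of $\lambda$. Bends map to bends. Since $t$ is nondecreasing in $\mu$, bends with different abscissae keep different abscissae. ∎

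For the upper bound we restrict the problem to one hyperplane. Given $j$ with $q_j\ne0$, put $\rho_i=q_i^\top q_j/\|q_j\|^2$. The *contraction by $j$* is the instance with variables $i\ne j$, the same bounds, and data

$$(q_i',a_i',c_i')=(q_i,a_i,c_i)-\rho_i\,(q_j,a_j,c_j).$$

The vectors $q_i'$ lie in $q_j^\perp\cong\mathbb R^{r-1}$. Let $y'$ be the orthogonal projection of $y$ onto this space. On $H_j$ we have $g_i(\lambda,y)=g_i'(\lambda,y')$, so the faces in $H_j$ correspond to the faces of the contraction. Moreover, $y=Bx$ implies $y'=\sum_{i\ne j}q_i'x_i$. By (4), *every visited face in $H_j$ is visited in the contraction*.

Call an instance with $r=1$ generic if its normalization is generic. For $r\ge2$, call it generic if any $r$ columns of $B$ are independent, the arrangement is simple, and all contractions are generic. For a fixed $B$ of this kind, contraction and normalization act on $(a,c,u)$ by surjective linear maps. By induction on $r$, almost all $(a,c,u)$ are generic.

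Let $f_k$ denote the fraction of the $k$-dimensional faces that are missed.

**Lemma 5.2.** There are absolute constants $\gamma>0$ and $n_0$ such that every generic instance with $r\ge2$ and $n\ge n_0+r$ has $f_1+f_2\ge\gamma$.

*Proof.* For $k=1,2$, every $k$-face lies in the same positive number of hyperplanes, and every hyperplane contains the same number of $k$-faces. Hence $f_k$ is at least the average of the corresponding fractions for the $n$ contractions. By induction on $r$, it suffices to treat $r=2$.

Suppose that $f_1+f_2<\gamma$, and put $w_i=u_iq_i\in\mathbb R^2$. We derive two incompatible properties of these vectors.

*Most contractions have spread-out weights.* Take $\varepsilon$ from Lemma 4.4. Call $j$ *poor* if the contraction by $j$ has $f_1+f_2>\varepsilon/2$. At most a fraction $2\gamma/\varepsilon$ of the indices are poor.

For any other $j$, the contraction visits at least $(\frac32-\varepsilon)(n-1)^2$ cells and edges. Its normalized weights are $d_{jk}/\|w_j\|$, where $d_{jk}=|\det(w_j,w_k)|$. Lemma 4.4 gives a number $\tau_j$ such that:

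(a) at least a fraction $\varepsilon$ of the indices $k\ne j$ have $d_{jk}\ge\tau_j$;

(b) less than a fraction $1/5$ of them have $d_{jk}\ge\tau_j/4$.

*Most triples have comparable vectors.* For each pair $i,j$, choose $\nu_{ij}\in\mathbb R^2\setminus\{0\}$ such that $\nu_{ij}^\top y$ is constant on the line $H_i\cap H_j$. This line carries $n-1$ edges and $n-2$ vertices. Call $(i,j,k)$ *bad* if one of its two edges at the vertex on $H_k$ is missed. A missed edge has at most two endpoints, so at most a fraction $3\gamma$ of the ordered triples are bad.

If $(i,j,k)$ is not bad, take optimal solutions $x,x'$ on those two edges. They agree outside $\{i,j,k\}$, and $|x_k-x_k'|=u_k$. Since $\nu_{ij}^\top B(x-x')=0$, we obtain

$$
|\nu_{ij}^\top w_k|\le|\nu_{ij}^\top w_i|+|\nu_{ij}^\top w_j|. \tag{8}
$$

*A small sample has both properties.* Choose $m\ge5$, and then $\gamma$, so that

$$m\left((1-\varepsilon)^{m-1}+2^m5^{-(m-3)/2}\right)<\tfrac12,\qquad \frac{2m\gamma}{\varepsilon}+3m^3\gamma<\tfrac12.$$

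This is possible because $2<\sqrt5$. Take $n_0\ge\max\{m,n_1\}$, and let $S$ be a uniformly random set of $m$ indices. By (a), (b) and a union bound, with positive probability $S$ contains no poor index and no bad triple, and every $j\in S$ satisfies:

(a′) some $k\in S$ has $d_{jk}\ge\tau_j$;

(b′) fewer than $(m-3)/2$ indices $k\in S$ have $d_{jk}\ge\tau_j/4$.

Fix such a set. Choose $p,s\in S$ maximizing $d_{ps}$, and write $w_k=\alpha_kw_p+\beta_kw_s$ for the other $k\in S$. If two of these indices $i,j$ had all four coefficients smaller than $1/4$ in absolute value, then

$$|\nu_{ij}^\top w_i|+|\nu_{ij}^\top w_j|<\max\{|\nu_{ij}^\top w_p|,\ |\nu_{ij}^\top w_s|\},$$

contrary to (8).

So at least $m-3$ indices have a coefficient of absolute value at least $1/4$. After exchanging $p$ and $s$ if necessary, at least $(m-3)/2$ of them have $|\beta_k|\ge1/4$. By (a′) and maximality, $d_{ps}\ge\tau_p$. For those indices we therefore have

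$$d_{pk}=|\beta_k|\,d_{ps}\ge\tau_p/4,$$

which contradicts (b′). ∎

**Theorem 5.3.** There are absolute constants $\gamma>0$ and $n_0$ such that, for all $r\ge2$ and $n\ge n_0+r$,

$$\left(2\Big\lfloor\frac n{r+1}\Big\rfloor\right)^{r+1}\le P_r(n)\le F_r(n)-\gamma\binom n{r+1}.$$

Consequently, among fixed ranks $r\ge1$, the ratio $P_r(n)/F_r(n)$ tends to $1$ only for $r=1$.

*Proof.* Put $N=\lfloor n/(r+1)\rfloor$. By Theorem 3.2, a rank-one instance with $n-(r-1)N\ge2N$ variables can have at least $6N^2$ breakpoints. Applying Lemma 5.1 a total of $r-1$ times gives the lower bound.

For the upper bound we may assume that the instance is generic. By (6), there are at least $\binom n{r+1}$ faces of each of the dimensions one and two. By Lemma 5.2, at least $\gamma\binom n{r+1}$ of these faces are missed, and Lemma 2.1 gives the bound.

The last assertion follows because $F_r(n)=(2^{r+1}-1+o(1))\binom n{r+1}$ for fixed $r$. ∎

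## 6. Conclusions

We determined the exact worst-case number of pieces of the dual function for convex rank-one quadratic knapsack problems, with and without an added diagonal term. The solution curve can pass through every cell, edge and vertex of the underlying arrangement, so only a logarithmic factor can be saved in a sweep that traces it. For the all-one Hessian, integer data of polynomial size give any fixed fraction below one of the maximum, and quadratic growth requires bounds that differ by a factor of order at least $n$.

For each fixed rank $r\ge2$ and large $n$, a positive fraction of the faces must be missed. Our proof does not give the best value of that fraction, and the leading constant of $P_r(n)$ remains open even for $r=2$.
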